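# Persistence in discrete optimization under independent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal models estimate persistency, the probability that a variable belongs to an optimal solution, by convex optimization. Because they allow arbitrary dependence, they can overstate the scale of independent noise by a factor linear in the number of variables. We show that relative entropy constraints reduce this factor to a logarithm.

Consider any zero-one problem with a bounded linear extended formulation of $m$ inequalities and with independent integrable objective coefficients. The value of our convex model is at least the true expected optimum. It is at most the expected optimum with the noise magnified by $\ln(m/\eta)$, plus $\eta$ times the $\ell_1$ size of the data, for any $0<\eta\le 1/e$. For explicitly given finite distributions the model has polynomial size. If the $n$ coefficients are also nonnegative, or have mean zero, it gives a deterministic $O(\log mn)$-approximation.

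The same constraints describe all attainable conditional persistencies, up to a contraction logarithmic in $m$ and in the reciprocal of the smallest positive mean. We extend the model to correlated normal data and to fractional decisions with deadlines. On project networks, the logarithmic factor is best possible for this model up to $O(\log\log m)$. We do not claim that individual persistency values are estimated accurately.

**Key words.** Persistence · Discrete optimization · Independence · Relative entropy programming

## 1. Introduction

Convex optimization can bound the expected value of a random discrete problem without sampling. The best understood bounds use only the marginal laws of the data. In applications, however, the data are often modeled as independent. This paper asks how much of that information a convex program of polynomial size can use.

We study

$$Z(c)=\max\{c'x:\ x\in\mathcal X\},\qquad \mathcal X\subseteq\{0,1\}^n. \tag{1}$$

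We assume that the convex hull of $\mathcal X$ is given as

$$CH(\mathcal X)=\{Bz:\ z\in Q\},\qquad Q=\{z\in\mathbb R^m:\ Az=b,\ z\ge0\}, \tag{2}$$

where $\max_{z\in Q}z_i=1$ for every $i$. Any bounded extended formulation of positive dimension can be put in this form. Take the slacks as variables, discard those that vanish identically, and rescale.

The random objective is

$$\tilde c=\mu+\tilde\xi,\qquad \tilde\xi=\tilde\xi_1+\dots+\tilde\xi_d .$$

The *factors* $\tilde\xi_j$ are independent, integrable, mean-zero random vectors. The main case is that of *independent coefficients*, where $d=n$ and $\tilde\xi_j=(\tilde c_j-\mu_j)e_j$.

**Definition 1.** A **rule** is a measurable function $\tilde z$ of the factors with values in $Q$. Its **profile** consists of $p=E(\tilde z)$ and the functions $y_j(\tilde\xi_j)=E(\tilde z\mid\tilde\xi_j)$.

A rule gives a randomized solution of (1), by writing $B\tilde z$ as a convex combination of points of $\mathcal X$. For a rule that always selects an optimum, $Bp$ is the persistency vector of Bertsimas, Natarajan and Teo [4]. The vector $By_j$ is then the persistency conditional on factor $j$.

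To measure the accuracy of a bound, define

$$F(t)=E\,Z(\mu+t\tilde\xi),\qquad \Lambda=\|\mu\|_1+\sum_{j=1}^d E\|\tilde\xi_j\|_1 .$$

The function $F$ is convex and nondecreasing for $t\ge0$. The value $F(0)$ is the estimate obtained by ignoring uncertainty, and $F(1)$ is the true expected optimum. A bound between $F(1)$ and $F(\kappa)$ overstates the noise by a factor of at most $\kappa$. Unlike a ratio of values, this measure applies equally to minimization and is unaffected by adding a constant to the objective.

A small project illustrates the difficulty. Take two parallel chains of $k$ activities, with independent normal durations of equal mean and unit variance. The expected completion time exceeds the nominal one by $\sqrt{k/\pi}$. The best bound based on the marginal distributions gives an excess of $k\sqrt{2/\pi}$, because it lets each activity predict by itself which chain is critical. Independent variables cannot all be so informative about a single event.

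We add this restriction to the marginal model, once for each coordinate of $z$. For $0<\eta\le1/e$, the value $V(1)$ of the resulting convex program satisfies

$$F(1)\ \le\ V(1)\ \le\ F\big(\ln(m/\eta)\big)+\eta\Lambda . \tag{3}$$

This holds for every formulation (2) and all laws of the factors. With $\eta=m^{-3}$ the factor is $4\ln m$, whereas the marginal model can require more than $(m-1)/4$.

**Earlier work.** Marginal bounds go back to Meilijson and Nádas [17]. They were developed into persistency models in [4, 19], and [4] explicitly leaves independence and prescribed correlations outside its scope. Cross moments lead to completely positive programs [20], which are intractable in general. Constant-factor comparisons between worst-case dependence and independence are known under assumptions such as monotone submodularity [1].

Under independence, exact evaluation is #P-hard for project networks [14]. Monte Carlo simulation estimates $F(1)$ far more closely than (3), but its guarantee is statistical. For normal data, deterministic approximations are known when all feasible solutions are listed [11, 18]. Here there may be exponentially many. Separable bounds and linear decision rules give compact programs [7, 10, 16], but to our knowledge they have no a priori guarantee like (3). In two-stage robust optimization, affine rules can lose a polynomial factor [3].

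The profiles of Definition 1 are the reduced forms of auction theory. Border [8] characterized them for a single item, and sampling approximates them in general [9]. A computationally useful exact characterization is impossible even for one binary decision, unless the polynomial hierarchy collapses [12]. Theorem 2 gives an explicit approximate characterization for every polytope (2).

We use two established ideas. The first is superadditivity of relative entropy, as in the proof of Chang's inequality in [15]. The second is the replacement of a vector-valued function by its first-order part at logarithmic cost. This underlies $K$-convexity [21] and related Gaussian estimates for nonsymmetric bodies [2], and Theorem 3 is an optimization counterpart of those estimates. Low-degree approximation and bounded independence have also recently been used to prove lower bounds on the size of formulations [23]. Our model stays at degree one, which keeps its size polynomial, and permits arbitrary means and laws.

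**Structure and contributions of the paper:**

1. In Sect. 2, we review the entropy inequality and derive a lower tail estimate from it.
2. In Sect. 3, we formulate the model and prove (3). We then show that every feasible solution becomes the exact profile of a rule after a logarithmic contraction.
3. In Sect. 4, we treat normal data with arbitrary covariance, and decisions that must be made before all the data are seen.
4. In Sect. 5 and Sect. 6, we apply the results to project management and route guidance. Sect. 5 also contains the lower bounds.

## 2. Review: Entropy and Independence

For a random variable $f\in[0,1]$ with mean $p$, let

$$\operatorname{Ent}(f)=E\big(f\ln(f/p)\big).$$

We interpret this quantity and $p\ln(1/p)$ as zero when $p=0$. Entropy is nonnegative and vanishes on constants. It is convex in $f$, because $(u,p)\mapsto u\ln(u/p)$ is jointly convex. The next inequality is classical.

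**Proposition 1.** *Let $f\in[0,1]$ be a function of the independent factors, with mean $p$. Put $f_j=E(f\mid\tilde\xi_j)$. Then*

$$\sum_{j=1}^d\operatorname{Ent}(f_j)\le p\ln(1/p). \tag{4}$$

*Proof.* Assume $p>0$ and let $L=\prod_j(f_j/p)$. Independence gives $E(L)=1$. Jensen's inequality for the probability measure with density $f/p$ gives

$$\sum_j\operatorname{Ent}(f_j)=E(f\ln L)\le p\ln\frac{E(fL)}p\le p\ln\frac1p .\qquad\square$$

The following estimate uses only (4). The functions $f_j$ need not be conditional expectations of a common $f$.

**Proposition 2.** *Let $f_j=f_j(\tilde\xi_j)\in[0,1]$ have common mean $p>0$ and satisfy (4). For every $J\subseteq\{1,\dots,d\}$,*

$$E\exp\Big(\sum_{j\in J}\big(1-f_j/p\big)\Big)\le\frac1p .$$

*Proof.* Let $h(u)=u\ln u-2u+3-e^{1-u}$. Then $h(1)=h'(1)=0$. Also $h''(u)=1/u-e^{1-u}\ge0$, since $u\le e^{u-1}$. Hence $h\ge0$ on $[0,\infty)$. Substituting $u=f_j/p$, which has mean one, gives

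$$E\,e^{1-f_j/p}\le1+\frac{\operatorname{Ent}(f_j)}p\le\exp\Big(\frac{\operatorname{Ent}(f_j)}p\Big).$$

Multiply over $j\in J$, and use independence, nonnegativity of entropy and (4). □

## 3. Conditional Persistency Model: Formulation and Analysis

Let $\tilde z$ be a rule with profile $(p,y)$. Conditioning each term of the objective on its own factor gives

$$E\big((\mu+t\tilde\xi)'B\tilde z\big)=\mu'Bp+t\sum_jE\big(\tilde\xi_j'By_j\big). \tag{5}$$

Each $y_j$ takes values in $Q$ and has mean $p$. Proposition 1 applies to each coordinate of $\tilde z$. We are led to the convex program

$$
\begin{aligned}
V(t)=\sup\quad&\mu'Bp+t\sum_{j=1}^dE\big(\tilde\xi_j'By_j(\tilde\xi_j)\big)&&&&\text{(6a)}\\
\text{s.t.}\quad&y_j(\tilde\xi_j)\in Q,\qquad E(y_j)=p,&&j=1,\dots,d,&&\text{(6b)}\\
&\sum_{j=1}^d\operatorname{Ent}(y_{ji})\le p_i\ln(1/p_i),&&i=1,\dots,m.&&\text{(6c)}
\end{aligned}
$$

Here $y_{ji}$ denotes coordinate $i$ of $y_j$.

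**Theorem 1.** *For every formulation (2), all independent integrable mean-zero factors, and every $\kappa\ge1$,*

$$F(1)\le V(1)\le F(\kappa)+me^{-\kappa}\Lambda .$$

For the first inequality, use the profile of the rule that selects an optimal vertex of $Q$, with ties broken in a fixed order. The second follows from the next lemma, by taking the supremum over feasible solutions. The lemma adds up the responses to the individual factors, damps the sum, and repairs any negative coordinates.

**Lemma 1.** *Let $(p,y)$ be feasible in (6), with objective value $U$ at $t=1$. For every $\kappa\ge1$ there is a rule $\hat z$ such that*

$$E\big((\mu+\kappa\tilde\xi)'B\hat z\big)\ge U-me^{-\kappa}\Lambda .$$

*Proof.* Put

$$c=\mu+\kappa\tilde\xi,\qquad z=p+\frac1\kappa\sum_j\big(y_j(\tilde\xi_j)-p\big).$$

Then $Az=b$. The factors are independent, and both $\tilde\xi_j$ and $y_j-p$ have mean zero. All cross terms therefore vanish, and

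$$E(c'Bz)=U. \tag{7}$$

*The violations.* Let $v_i=\max(-z_i,0)$ and $v=\sum_iv_i$. If $p_i=0$, then $z_i=0$ almost surely. Otherwise write

$$z_i=p_i(1-S_i/\kappa),\qquad S_i=\sum_j(1-y_{ji}/p_i).$$

Since $u^+\le e^{u-1}$ for all real $u$,

$$v_i=\frac{p_i}\kappa(S_i-\kappa)^+\le\frac{p_i}\kappa\,e^{S_i-\kappa-1}.$$

Fix $j$. The $j$th term of $S_i$ is at most one. Applying Proposition 2 to the remaining terms gives $E(e^{S_i}\mid\tilde\xi_j)\le e/p_i$. The factors $p_i$ cancel, so

$$E(v\mid\tilde\xi_j)\le\frac{me^{-\kappa}}\kappa\qquad\text{for every }j. \tag{8}$$

*The repair.* Choose $a^i\in Q$ with $a^i_i=1$, and define

$$\hat z=\frac{z+\sum_iv_ia^i}{1+v}.$$

Then $A\hat z=b$. Coordinate $i$ of the numerator is at least $z_i+v_i\ge0$. Thus $\hat z$ is a rule.

We have $z=\hat z+\sum_iv_i(\hat z-a^i)$, and both $B\hat z$ and $Ba^i$ lie in $[0,1]^n$. Consequently

$$c'Bz\le c'B\hat z+v\|c\|_1 . \tag{9}$$

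Finally, (8) and $\kappa\ge1$ give

$$E\big(v\|c\|_1\big)\le\|\mu\|_1E(v)+\kappa\sum_jE\big(v\|\tilde\xi_j\|_1\big)\le me^{-\kappa}\Lambda .$$

Take expectations in (9) and use (7). □

In two important cases the additive term can be absorbed.

**Corollary 1.** *Suppose that the coefficients are independent and that one of the following holds:*

*(i) $\tilde c\ge0$, and each variable equals one in some feasible solution;*

*(ii) $\mu=0$, and no variable is constant on $\mathcal X$.*

*Then*

$$E\,Z(\tilde c)\le V(1)\le\big(1+\ln(3mn)\big)\,E\,Z(\tilde c).$$

*Proof.* In case (i), $\mu_j\le F(1)$ and $E|\tilde c_j-\mu_j|\le2\mu_j$, so $\Lambda\le3nF(1)$. For $\kappa\ge1$ we have $\mu+\kappa\tilde\xi\le\kappa\tilde c$, and hence $F(\kappa)\le\kappa F(1)$.

In case (ii), $F(\kappa)=\kappa F(1)$. Jensen's inequality gives

$$F(1)\ge E\,Z(\tilde c_je_j)=E(\tilde c_j^+)=\tfrac12E|\tilde c_j|,$$

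so $\Lambda\le2nF(1)$.

In both cases apply Theorem 1 with $\kappa=\ln(3mn)$. □

Variables that violate the side conditions in (i) or (ii) contribute nothing to either value and can be removed.

The next result concerns the whole feasible region of (6). It shows that the constraints, which are necessary for a profile, are sufficient after a contraction towards $p$.

**Theorem 2.** *Let $(p,y)$ satisfy (6b) and (6c), and let*

$$\kappa\ge4+2\ln\sum_{i:\,p_i>0}\frac1{p_i}.$$

*Then there is a rule $\tilde z$ with*

$$E(\tilde z)=p,\qquad E(\tilde z\mid\tilde\xi_j)=p+\frac{y_j-p}\kappa\quad\text{for all }j.$$

*Proof.* Coordinates with $p_i=0$ remain zero throughout, and we ignore them. Some coordinate is positive, since $0\in Q$ would make $Q$ a nonzero bounded cone. Thus $\beta=\kappa/2$ is at least 2.

For numbers $\lambda_j\in[0,1]$ to be chosen, put

$$D_j=\lambda_j(y_j-p),\qquad S_i^r=-\sum_{j\le r}D_{ji}/p_i .$$

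Let $G_j$ be the event that $S_i^r\le\beta-1$ for all $i$ and all $r<j$. Write $\pi_j=P(G_j)$, and define

$$\tilde z=p+\frac1\beta\sum_{j=1}^d\mathbf 1_{G_j}D_j . \tag{10}$$

*Feasibility.* Clearly $A\tilde z=b$. The events $G_j$ decrease, and $G_1$ always holds. Let $r$ be the last index for which $G_r$ holds. Each increment of $S_i$ is at most one, so $S_i^r\le\beta$. Hence $\tilde z_i=p_i(1-S_i^r/\beta)\ge0$.

*The probability of stopping.* By convexity of entropy, the functions $p+D_j$ still satisfy (6b) and (6c). Each sequence $(S_i^r)_r$ is a martingale, so its exponential is a submartingale. Doob's maximal inequality and Proposition 2 give

$$1-\pi_j\le\sum_i\frac{e^{1-\beta}}{p_i}\le\frac1e<\frac12 . \tag{11}$$

*The profile.* Every term of the sum in (10) has mean zero given the preceding factors. The terms before $j$, and the event $G_j$, are independent of $\tilde\xi_j$. It follows that

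$$E(\tilde z\mid\tilde\xi_j)=p+\frac{2\pi_j\lambda_j}\kappa\,(y_j-p). \tag{12}$$

The number $\pi_j$ depends only on $\lambda_1,\dots,\lambda_{j-1}$. We may therefore choose $\lambda_j=1/(2\pi_j)$ successively, and (11) ensures that $\lambda_j\le1$. Equation (12) now proves the theorem. □

**Remarks.**

(a) Suppose that the factors have finite supports of total size $s$ and that the data are rational. Then (6) is a relative entropy program with $m(s+1)$ variables. Taking $y_j\equiv p$ in the relative interior of $Q$ satisfies every nonvacuous constraint (6c) strictly. The ellipsoid method [13] solves the program to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

(b) Applying Theorem 1 to the factors $\tilde\xi_j/\kappa$ gives a lower bound as well. Two solutions of (6) thus certify that
$$V(1/\kappa)-me^{-\kappa}\Lambda\le E\,Z(\tilde c)\le V(1).$$

(c) For independent coefficients, $V(1)$ is never larger than the marginal bounds. Let $q_j$ be the quantile function of $\tilde c_j$ and put $x=Bp$. Since $(By_j)_j$ lies in $[0,1]$ and has mean $x_j$, the objective at $t=1$ is at most $\sum_j\int_{1-x_j}^1q_j(u)\,du$. The maximum of this expression over $CH(\mathcal X)$ is the marginal distribution bound [19]. That bound is in turn at most the marginal moment bound of [4].

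(d) Incomplete information can also be handled. Suppose that independent coefficients have known bounded ranges, means and mean absolute deviations. The expectation of every convex function is then largest for specific three-point laws, supported on the endpoints and the mean [5]. Theorem 1 for those laws approximates the worst case with $O(mn)$ variables, in place of $3^n$ scenarios.

(e) The explicit formulation cannot be replaced by an optimization oracle, by a standard adversary argument. A deterministic algorithm making $T\ge2$ calls cannot distinguish $\{0,1\}^n$ from the set of answers it receives. For independent standard normal coefficients, the two expected optima are $n/\sqrt{2\pi}$ and at most $\sqrt{(n\ln T)/2}$.

## 4. Extensions

### 4.1. Correlated normal coefficients

Let $\tilde\xi=C\tilde g$, where $\tilde g$ is standard normal in $\mathbb R^d$. The covariance $CC'$ is arbitrary. Let $\sigma_l$ be the standard deviation of $\tilde c_l$. In this case the functions $y_j$ can be replaced by a single $m\times d$ matrix $W$, with rows $W_i$.

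Write $I(p)=\varphi(\Phi^{-1}(p))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The function $I$ is concave, with $I(0)=I(1)=0$. Consider the convex program

$$
\begin{aligned}
V_{\mathcal N}=\max\quad&\mu'Bp+\operatorname{tr}(C'BW)\\
\text{s.t.}\quad&p\in Q,\qquad AW=0,\\
&\|W_i\|_2\le I(p_i),\qquad i=1,\dots,m.
\end{aligned}\tag{13}
$$

**Theorem 3.** *For normal coefficients with any covariance, and every $\kappa\ge1$,*

$$F(1)\le V_{\mathcal N}\le F(\kappa)+me^{-\kappa/2}\Big(\|\mu\|_1+\sum_l\sigma_l\Big).$$

*Proof.* For an optimal rule put $p=E(\tilde z)$ and $W=E(\tilde z\tilde g')$. Then $AW=0$, and the objective equals $F(1)$. Let $u$ be a unit vector. Among functions $f\in[0,1]$ with mean $p_i$, the quantity $E(f\,u'\tilde g)$ is largest when $f$ indicates an upper tail of $u'\tilde g$. Its value is then $I(p_i)$. Hence $(p,W)$ is feasible, which proves the first inequality.

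For $p_i>0$, Jensen's inequality on that upper tail gives

$$\exp\big(\lambda I(p_i)/p_i\big)\le e^{\lambda^2/2}/p_i\qquad\text{for all }\lambda.$$

Taking $\lambda=I(p_i)/p_i$ shows that $I(p_i)^2\le2p_i^2\ln(1/p_i)$.

Now let $(p,W)$ be feasible. Put $z=p+W\tilde g/\kappa$ and $c=\mu+\kappa C\tilde g$. Then $Az=b$, and $E(c'Bz)$ is the objective value of $(p,W)$. If $p_i=0$, then $z_i=0$. Otherwise $S_i=-W_i\tilde g/p_i$ satisfies

$$E(e^{S_i})=\exp\big(\|W_i\|_2^2/(2p_i^2)\big)\le1/p_i .$$

Define $v_i$, $v$ and $\hat z$ as in Lemma 1. Since $(u^+)^2\le e^u$, we obtain $E(v_i^2)\le e^{-\kappa}/\kappa^2$. The Cauchy–Schwarz and Minkowski inequalities give

$$E\big(v\|c\|_1\big)\le\frac{me^{-\kappa/2}}\kappa\Big(\|\mu\|_1+\kappa\sum_l\sigma_l\Big).$$

Inequality (9) completes the proof. □

### 4.2. Decisions with deadlines

Suppose that the factors are revealed in order, and that $z_i$ must be fixed after seeing only $\tilde\xi_1,\dots,\tilde\xi_{\tau(i)}$. Call a rule *admissible* if it respects these deadlines. Let $F^\tau(t)$ be the supremum of (5) over admissible rules.

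This is a multistage stochastic linear program, and fractional decisions are allowed. Its value cannot be found by solving sampled instances separately. The standard sample size bounds for scenario trees grow exponentially with the number of stages [22].

Let $V^\tau(t)$ be the value of (6) with the additional linear constraints

$$y_{ji}\equiv p_i\qquad\text{whenever }j>\tau(i). \tag{14}$$

**Theorem 4.** *Let $0<\eta\le1$ and $\kappa=4+2\ln(m^2/\eta)$. For independent integrable mean-zero factors and any deadlines,*

$$F^\tau(1)\le V^\tau(1)\le F^\tau(\kappa)+\eta\Lambda .$$

*Moreover, a feasible solution with objective value $U$ at $t=1/\kappa$ yields an explicit admissible rule with $E(\tilde c'B\tilde z)\ge U-\eta\Lambda$.*

*Proof.* By independence, the profile of an admissible rule satisfies (14). This gives the first inequality.

Let $\bar a=\frac1m\sum_ia^i$, with $a^i$ as in Lemma 1. The constant profile $\bar a$ is feasible. Given any feasible solution, replace it by its convex combination with this profile, giving weight $\eta$ to $\bar a$. For $t\le1$ the objective decreases by at most $\eta\Lambda$. Now $p_i\ge\eta/m$ for every $i$, so Theorem 2 applies with the stated $\kappa$.

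By (14), coordinate $i$ of the rule (10) contains only terms with $j\le\tau(i)$. Each such term depends only on the first $\tau(i)$ factors, so the rule is admissible. By (5), its value at scale $\kappa$ equals the objective of the mixed solution at $t=1$. This proves the second inequality.

For the last assertion, mix in the same way. Then replace $y_j$ by $p$ whenever $E(\tilde\xi_j'By_j)<0$. This preserves feasibility and does not decrease the objective. Use (10) with all $\lambda_j=1$, so that the probabilities $\pi_j$ need not be computed. By (11) and (12),

$$E(\tilde c'B\tilde z)=\mu'Bp+\sum_j\frac{2\pi_j}\kappa E(\tilde\xi_j'By_j)\ge U-\eta\Lambda .\qquad\square$$

## 5. Application in Project Management

Consider an acyclic project network in which every arc lies on a path from the start node to the end node. The completion time is the length of a longest path. The unit flow polytope has the form (2), with $B$ the identity and $m=n$ equal to the number of arcs.

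For independent nonnegative durations, Corollary 1 gives the ratio $1+\ln(3m^2)$. Theorem 1 also applies to expected tardiness beyond a due date $T$. Adding an arc of fixed length $T$ from start to end changes the optimum to $T+(Z-T)^+$.

**Example 1. Parallel chains.** Take $N\ge2$ disjoint chains of $k$ activities, with independent normal durations of equal mean and unit variance. Let $\mathbf 1_a$ be the incidence vector of chain $a$, and let $p_a$ be its flow.

In (13), flow conservation forces the rows of $W$ on chain $a$ to equal a common vector $w_a$, with $\sum_aw_a=0$. The excess over the nominal completion time is therefore

$$\sum_aw_a'\Big(\mathbf 1_a-\frac{\mathbf 1}N\Big)\le\sqrt{k(1-1/N)}\sum_aI(p_a)\le\sqrt{k(1-1/N)}\;N\,I(1/N).$$

Equality holds for $p_a=1/N$ and a suitable common multiple $w_a$ of $\mathbf 1_a-\mathbf 1/N$.

For $N=2$ this is the exact value $\sqrt{k/\pi}$. As $N\to\infty$, both it and the exact value are asymptotic to $\sqrt{2k\ln N}$. The marginal distribution bound gives $kN\,I(1/N)$, which is more than $\sqrt k$ times as large.

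**Example 2. Limits of the two models.** The next networks show that the marginal model can need a linear factor, and that the analysis in Theorem 1 is nearly sharp.

**Proposition 3.** *Each of the following holds for arbitrarily large series-parallel networks with $m$ arcs and independent nonnegative durations.*

*(a) The marginal distribution bound exceeds $F\big((m-1)/4\big)+m^{-3}\Lambda$.*

*(b) The value $V(1)$ exceeds $F\big(\ln m/(20\ln\ln m)\big)+m^{-3}\Lambda$.*

*Proof.* Fix $k\ge4$ and put $q=k^{-2}$. A *block* consists of two parallel branches. One is a single arc of length $k/2$. The other is a chain of $k$ arcs with independent Bernoulli($q$) lengths. Any network made of blocks has $\Lambda\le m$.

Let $R$ be the number of ones on the chain. At scale $\kappa=k/4\ge1$, the chain has length $kq+\kappa(R-kq)\le\kappa R$. The longest path through the block thus exceeds $k/2$ by at most $(k/4)(R-2)^+$. This quantity lies in $[0,k^2/4]$, and its mean is at most

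$$\frac k4\,E\binom R3=\frac k4\binom k3q^3\le\frac1{24k^2}. \tag{15}$$

If instead all $k$ Bernoulli lengths are made equal, the expected longest path at scale one is $k/2+1/(2k)$.

(a) Use one block, so that $m=k+1$. By (15), the marginal bound exceeds $F(k/4)$ by at least $1/(4k)$, which is greater than $m^{-3}\Lambda$.

(b) Put $\ell=k^8$ blocks in series, and place $N=k^{2k}$ such strings in parallel. We use a standard consequence of Hoeffding's lemma [6]. The expected maximum of $N$ centered sums, each of $\ell$ independent terms of range $D$, is at most $D\sqrt{(\ell\ln N)/2}$. Together with (15), this gives

$$F(k/4)\le\ell\Big(\frac k2+\frac1{24k^2}\Big)+\frac{k^2}4\sqrt{\frac{\ell\ln N}2}\le\ell\Big(\frac k2+\frac1{24k^2}+\frac1{4k}\Big).$$

We obtain a feasible solution of (6) from an auxiliary dependent experiment. Make the random lengths equal within each block and independent between blocks. Choose a string uniformly and independently of the lengths, and follow its longest path. Let $p$ be the mean incidence vector of this path, and let $y_j$ be its conditional mean given the length of arc $j$. Then (6b) holds, and the objective value is $\ell(k/2+1/(2k))$.

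To verify (6c), fix an arc $i$. We have $p_i\le1/N$ and $y_{ji}\le p_i/q$. Also $y_{ji}\equiv p_i$ unless $j$ is one of the $k$ random arcs in the block of $i$. Therefore

$$f=p_i\prod_j\frac{y_{ji}}{p_i}\le\frac{q^{-k}}N=1 .$$

Under the independent law, $f$ has mean $p_i$ and conditional means $y_{ji}$. Proposition 1 now gives (6c).

It follows that $V(1)-F(k/4)\ge\ell/(8k)>m^{-3}\Lambda$. Finally, $m=k^{2k+8}(k+1)$, so $k\le\ln m\le5k\ln k$. Hence $k/4\ge\ln m/(20\ln\ln m)$, and monotonicity of $F$ finishes the proof. □

In part (b), each coordinate separately has the profile of an actual $[0,1]$-valued function of independent data. The lower bound would therefore persist even if (6c) were replaced by the exact condition for such a function to exist.

## 6. Application in Route Guidance

A traveler crosses an acyclic network and receives information on the way. At node $u$, the factors $\tilde\xi_1,\dots,\tilde\xi_{\tau(u)}$ are known, where $\tau$ is nondecreasing along arcs. For example, in a layered network the traveler may see all arc costs several layers ahead. A direct dynamic program must record every observed cost that is still relevant, and can have exponentially many states.

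Give each arc the deadline of its tail. The arc probabilities of any routing policy, conditional on the factors, form an admissible unit flow.

Conversely, let $\tilde z$ be an admissible unit flow. At each node, choose an outgoing arc with probability proportional to its flow. These probabilities are available when they are needed. Induction in topological order shows that, given the factors, the route uses arc $e$ with probability $\tilde z_e$. The fractional problem of Sect. 4.2 therefore has the same value as the routing problem.

Negating the costs and applying Theorem 4 gives the following result.

**Corollary 2.** *Consider an acyclic network with $m$ arcs, independent arc costs with explicitly given finite distributions, and any information schedule $\tau$ as above. Let $0<\eta\le1$ and $\kappa=4+2\ln(m^2/\eta)$. Let $C^*(t)$ be the least expected cost of a routing policy when the costs are $\mu+t\tilde\xi$. An optimal solution of one convex program of polynomial size yields a randomized routing policy whose expected cost under the actual data is at most*

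$$C^*(1/\kappa)+\eta\Lambda .$$

No further optimization is needed during the trip. By (10), each observation requires at most one vector addition and $m$ comparisons.

## 7. Conclusions

For every zero-one problem with a compact bounded linear formulation, independence can be included in a convex persistency model with only a logarithmic loss in the scale of the noise. The same approach covers correlated normal data and sequential information.

The results concern expected values and the attainability of profiles. They do not show that an optimal $Bp$ in (6) is close, coordinate by coordinate, to the true persistency vector. They also leave open whether a deterministic polynomial-time method can achieve a constant factor for all formulations (2). By Proposition 3, sharpening (6c) one coordinate at a time will not suffice.

## References

1. Agrawal, S., Ding, Y., Saberi, A., Ye, Y.: Price of correlations in stochastic optimization. Oper. Res. **60**, 150–162 (2012)
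2. Banaszczyk, W., Litvak, A.E., Pajor, A., Szarek, S.J.: The flatness theorem for nonsymmetric convex bodies via the local theory of Banach spaces. Math. Oper. Res. **24**, 728–750 (1999)
3. Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. Math. Program. **134**, 491–531 (2012)
4. Bertsimas, D., Natarajan, K., Teo, C.-P.: Persistence in discrete optimization under data uncertainty. Math. Program. **108**, 251–274 (2006)
5. Ben-Tal, A., Hochman, E.: More bounds on the expectation of a convex function of a random variable. J. Appl. Probab. **9**, 803–812 (1972)
6. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
7. Birge, J.R., Wallace, S.W.: A separable piecewise linear upper bound for stochastic linear programs. SIAM J. Control Optim. **26**, 725–739 (1988)
8. Border, K.C.: Implementation of reduced form auctions: a geometric approach. Econometrica **59**, 1175–1187 (1991)
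9. Cai, Y., Daskalakis, C., Weinberg, S.M.: Optimal multi-dimensional mechanism design: reducing revenue to welfare maximization. Proc. FOCS, 130–139 (2012)
10. Chen, X., Sim, M., Sun, P., Zhang, J.: A linear decision-based approximation approach to stochastic programming. Oper. Res. **56**, 344–357 (2008)
11. Ding, J., Lee, J.R., Peres, Y.: Cover times, blanket times, and majorizing measures. Ann. Math. **175**, 1409–1471 (2012)
12. Gopalan, P., Nisan, N., Roughgarden, T.: Public projects, Boolean functions, and the borders of Border's theorem. ACM Trans. Econ. Comput. **6** (2018)
13. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
14. Hagstrom, J.N.: Computational complexity of PERT problems. Networks **18**, 139–147 (1988)
15. Impagliazzo, R., Moore, C., Russell, A.: An entropic proof of Chang's inequality. SIAM J. Discrete Math. **28**, 173–176 (2014)
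16. Kuhn, D., Wiesemann, W., Georghiou, A.: Primal and dual linear decision rules in stochastic and robust optimization. Math. Program. **130**, 177–209 (2011)
17. Meilijson, I., Nádas, A.: Convex majorization with an application to the length of critical paths. J. Appl. Probab. **16**, 671–677 (1979)
18. Meka, R.: A polynomial time approximation scheme for computing the supremum of Gaussian processes. Ann. Appl. Probab. **25**, 465–476 (2015)
19. Natarajan, K., Song, M., Teo, C.-P.: Persistency model and its applications in choice modeling. Manage. Sci. **55**, 453–469 (2009)
20. Natarajan, K., Teo, C.-P., Zheng, Z.: Mixed 0-1 linear programs under objective uncertainty: a completely positive representation. Oper. Res. **59**, 713–728 (2011)
21. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press (1989)
22. Shapiro, A., Nemirovski, A.: On complexity of stochastic programming problems. In: Continuous Optimization, 111–146. Springer (2005)
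23. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578 (2026)
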